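# The Optimal Constant in Purely Private Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under pure differential privacy, the covariance of $n\gg d^2/\varepsilon$ points in the unit ball has minimax Schatten-$p$ error $\Theta(d^{1+1/p}/\varepsilon n)$. We determine the leading constant for every $p\in[1,\infty]$ and show that the known rate-optimal mechanisms cannot attain it. For mechanisms that see only the covariance matrix, the best constant is $1$ in nuclear norm, $\pi/\sqrt6$ in Frobenius norm and $\pi$ in spectral norm.

Mechanisms that use the individual points do better when $n$ is subexponential in $d$. We give a polynomial-time mechanism with constant arbitrarily close to $1$ in all Schatten norms at once. We then identify the optimal constant over all mechanisms by a variational formula involving free convolution. It is below $0.766$ for every $p$. For superexponential $n$ the advantage disappears.

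## 1 Introduction

Let $X=(x_1,\dots,x_n)$ be points in the Euclidean unit ball of $\mathbb R^d$, with covariance
$$\Sigma=\tfrac1n\sum_{i=1}^n x_ix_i^\top .$$
A mechanism is $\varepsilon$-differentially private ($\varepsilon$-DP) if replacing one point changes the probability of any output event by a factor of at most $e^\varepsilon$ [DMNS06]. We ask how accurately such a mechanism can release $\Sigma$.

Nikolov [Nik23] found the optimal rate in Frobenius norm, and Dong, Liang and Yi [DLY22] gave trace-sensitive bounds. D'Orsi and Novikov [dN25] treated all Schatten norms together, using the $K$-norm mechanism of [HT10] for the nuclear norm. Their main theorem states that, with high probability,
$$\|\hat\Sigma-\Sigma\|_{S_p}\le 3\cdot\frac{d^{1+1/p}}{\varepsilon n}\qquad\text{for all }p\in[1,\infty].\tag{1.1}$$
D'Orsi, Novikov and McKelvie [dNM26] then determined the minimax rate for all $p$ and $n$, up to unspecified constant factors. In particular, the order of (1.1) is optimal once $n\gtrsim d^2/\varepsilon$.

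This leaves the leading constant, which is proportional to the privacy budget needed for a given accuracy. The algorithms of [Nik23, dN25, dNM26] access the data only through $\Sigma$. We show that this restriction costs a factor greater than $3$ in Frobenius norm and greater than $4$ in spectral norm.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and
$$\mathrm{err}_p=\frac{\varepsilon n}{d^{1+1/p}}\,\|\hat\Sigma-\Sigma\|_{S_p}.$$
Throughout, $1/n\le\varepsilon\le1$. Limits are taken as $d\to\infty$, with $n$ and $\varepsilon$ depending on $d$. For a law $\mu$ on $\mathbb R$, let $|\mu|_p$ be the $L^p$ norm of a variable with law $\mu$, and put
$$G_\mu(z)=\int\frac{d\mu(t)}{z-t},\qquad U_\mu(x)=\int\log|x-t|\,d\mu(t),\qquad \mathcal E(\mu)=\frac12\int U_\mu\,d\mu .$$
Free additive convolution is denoted by $\boxplus$. Functions act on symmetric matrices through their eigenvalues.

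### 1.1 Results

Our first mechanism adds Wishart-like noise, but may lower the weight of individual points at a small price.

> **Algorithm 1: Private covariance estimation via reweighting**
>
> **Input:** $X$, $\varepsilon$, and $\gamma\in(0,1/2]$.
>
> 1. Set $\varepsilon_0=\varepsilon/(1+2\gamma)$ and $S_w=\frac{\varepsilon_0}{d}\sum_i w_ix_ix_i^\top$.
> 2. Let $V(t)=t-\gamma\log t$ for $t\ge 1+\gamma-\sqrt{1+2\gamma}$, continued to the left by its tangent line.
> 3. Sample a symmetric matrix $Y$ with entries in $[-n-3,n+3]$ and density proportional to
> $$\max_{w\in[0,1]^n}\exp\Big(-d\operatorname{Tr}V(Y-S_w)-\gamma\varepsilon_0\sum_i(1-w_i)\Big).$$
> 4. Return $\hat\Sigma=\frac{d}{\varepsilon_0n}\big(Y-(1+\gamma)\mathrm{Id}\big)$.

**Theorem 1.1.** *For every $\gamma\in(0,1/2]$ there is $c>0$ such that the following holds when $d\ge1/c$ and $n\le e^{cd}$. Algorithm 1 has an $\varepsilon$-DP implementation in time polynomial in $n$ and $d$, and with probability at least $1-e^{-cd}$,*
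$$\|\hat\Sigma-\Sigma\|_{S_p}\le(1+4\gamma)\,\frac{d^{1+1/p}}{\varepsilon n}\qquad\text{for all }p\in[1,\infty].$$
*Subtracting $(\frac12+\gamma)\mathrm{Id}$ in the last step instead gives $\mathrm{err}_2\le\frac12+O(\gamma)$.*

The optimal constant is smaller still. Call a compactly supported law $\mu$ **admissible** if $G_\mu$ extends continuously to the closed upper half-plane and
$$\mathcal E(\mu\boxplus\nu)-\mathcal E(\mu)\le|\nu|_1\quad\text{for every law $\nu$ on $[0,\infty)$ with finite mean.}\tag{1.2}$$
Define
$$\kappa_p=\inf\{|\mu|_p:\ \mu\text{ admissible}\}.$$
The next mechanism produces an error whose spectrum is close to any prescribed admissible law.

> **Algorithm 2: Private covariance estimation via subsets**
>
> **Input:** $X$, $\varepsilon$, $\gamma\in(0,1/2]$, and an admissible $\mu$.
>
> 1. Set $\varepsilon_0=\varepsilon/(1+7\gamma)$ and $S_I=\frac{\varepsilon_0}{d}\sum_{i\in I}x_ix_i^\top$. Let $h$ be the data-independent function defined in Section 5.
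> 2. Sample a symmetric matrix $Y$ with density proportional to
> $$\max_{I\subseteq[n]}\ \min_{I'\subseteq I}\ e^{-\gamma\varepsilon_0(n-|I|)+(1+5\gamma)\varepsilon_0|I\setminus I'|}\;h(Y-S_{I'}).$$
> 3. Return $\hat\Sigma=\frac{d}{\varepsilon_0n}Y$.

**Theorem 1.2.**

*(a) For every admissible $\mu$ and $\gamma\in(0,1/2]$ there is $c>0$ such that the following holds when $d\ge1/c$ and $n\le e^{cd}$. Algorithm 2 is $\varepsilon$-DP, and with probability at least $1-e^{-cd}$ it has $\mathrm{err}_p\le(1+8\gamma)|\mu|_p$ for all $p\in[1,\infty]$.*

*(b) Fix $p$ and $\kappa<\kappa_p$, and let $\varepsilon n/d^2\to\infty$. Every $\varepsilon$-DP mechanism has a dataset on which $\mathbb P(\mathrm{err}_p\le\kappa)=o(1)$.*

*(c) The centered semicircle law with standard deviation*
$$\sigma=\max_{\theta\ge1}\frac{\log\theta+1/(4\theta^2)}{\theta}=0.3828\ldots$$
*is admissible. Hence $\kappa_p<0.766$ for all $p$. Moreover, $0.331<\kappa_2<0.383$.*

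So for $d^2/\varepsilon\ll n\le e^{o(d)}$, the minimax error is $(\kappa_p+o(1))\,d^{1+1/p}/\varepsilon n$. Algorithm 2 is not efficient.

Our last result shows that both access to the points and the upper bound on $n$ are needed. Let $\mathsf u$ be the Ullman law, that is, the law of $T\cos\Theta$ for independent $T,\Theta$ uniform on $[0,\pi]$. Put $u_p=|\mathsf u|_p$, so that $u_1=1$, $u_2=\pi/\sqrt6$ and $u_\infty=\pi$.

**Theorem 1.3.**

*(a) Let $N$ be a symmetric matrix with density proportional to $e^{-d\|N\|_*/2}$. Then $\Sigma+\frac d{\varepsilon n}N$ is $\varepsilon$-DP, and $\mathrm{err}_p\to u_p$ in probability.*

*(b) Fix $p$ and $\kappa<u_p$. An $\varepsilon$-DP mechanism has a dataset on which $\mathbb P(\mathrm{err}_p\le\kappa)=o(1)$ in each of these cases:*

- *(i) it depends on $X$ only through $\Sigma$, and $\varepsilon n/d^2\to\infty$;*
- *(ii) it is arbitrary, and $\log(\varepsilon n)/d\to\infty$.*

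For $d^2/\varepsilon\ll n\le e^{o(d)}$, the limiting constants compare as follows.

| | Frobenius | Spectral |
|---|---|---|
| Optimum given only $\Sigma$ | $\pi/\sqrt6\approx1.28$ | $\pi$ |
| Algorithm 1 (polynomial time) | $1/2$ | $1$ |
| Optimum over all mechanisms | $\kappa_2\in(0.331,0.383)$ | $\kappa_\infty<0.766$ |

Since $\pi>3$, Theorem 1.3 also shows that the constant in (1.1) is incorrect at $p=\infty$ for the mechanism of [dN25]. The proof there treats the unordered singular values of the noise as log-concave, but their density is log-concave only on each ordered chamber. The rate itself stands, by Theorem 1.3(a).

## 2 Techniques

Rescale so that each point contributes about $\frac\varepsilon d xx^\top$, and consider noise with density proportional to $e^{-d\operatorname{Tr}V(Z)}$. Replacing a point costs about $\varepsilon(\sup V'-\inf V')$ in privacy. The $K$-norm mechanism splits this budget evenly between the two signs, with $V(t)=|t|/2$.

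**Reweighting.** Both worst cases require the point to be aligned with particular eigenvectors of the noise. A dataset of subexponential size is unlikely to contain such a point. Maximizing the density over weights reduces the cost $-\inf V'$ to $\gamma$, and we show that it adds only exponentially little mass. Normalization then has a negligible privacy cost, in place of the usual factor of two.

The remaining constraint is $V'\le1$, which leads to Wishart noise. Plain Wishart noise was proposed in [JXZ16], but it is not purely private, because the support of its output depends on $\Sigma$. Reweighting repairs this.

Penalized envelopes of densities appear in [BCSZ18], and Fitzsimons [Fit26] bounds their mass by Maurey sampling. Lemmas 4.1 and 4.2 use a Poisson form of that idea. Enforcing bounded sensitivity through sub-datasets also has precedents, for example [CD20].

**The optimal mechanism.** The inner minimum in Algorithm 2 deals with the other worst case. We prove that the noise behaves as if it were free from every partial sum $A$ of the data, simultaneously. If the noise has spectrum $\mu$ and $A$ has spectrum $\nu$, then adding a random rotation of $A$ multiplies the volume of likely outputs by $\exp(d^2(\mathcal E(\mu\boxplus\nu)-\mathcal E(\mu)))$. Group privacy permits a factor $\exp(d^2|\nu|_1)$. Comparing the two gives (1.2).

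**Lower bounds.** Both lower bounds refine the volume argument of [HT10]. For Theorem 1.2 we fill the dataset with many independently rotated blocks. The error must be nearly free from one of them, which forces (1.2). For Theorem 1.3 we can move the input along the eigenvectors of the error itself. A maximum principle then compares the spectrum of the error with the Ullman law, whose connection with Schatten balls is known [KPT20].

## 3 Future work

We do not know a closed form for $\kappa_p$, or whether it can be attained in polynomial time. The transition from $\kappa_p$ to $u_p$ at $\log n=\Theta(d)$ is also open, as are the optimal constants when $n=O(d^2/\varepsilon)$.

## 4 Analysis of the reweighting mechanism

**Setup.** Let $L_A$ be the empirical eigenvalue law of a symmetric matrix $A$, and put $|A|_p=|L_A|_p$. The Wasserstein distance satisfies $W_1(L_A,L_B)\le|A-B|_1$. The letter $O$ denotes a Haar rotation, and *invariant* means invariant under orthogonal conjugation. Constants $c,C>0$ may depend on fixed potentials and tolerances, but not on $d,n,\varepsilon$ or the data. We use the following standard results.

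**(F1) Weyl's formula** [AGZ10]. Lebesgue measure on symmetric matrices factors into Haar measure on eigenvectors and $C_d\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda$ on eigenvalues.

**(F2) Invariant ensembles** ([AGZ10, Theorem 2.6.1], [BG13, Proposition 2.1], and [BG24] for disconnected supports). Call a continuous $V$ *confining* if $\liminf_{|t|\to\infty}V(t)/\log|t|>1$. The probability density $f_V\propto e^{-d\operatorname{Tr}V}$ then satisfies
$$-\log\big(C_df_V(Z)\big)=d\operatorname{Tr}V(Z)+d^2\Gamma(V)+o(d^2),\qquad\Gamma(V)=\sup_m\Big(\mathcal E(m)-\int V\,dm\Big).$$
The supremum is over compactly supported laws. Suppose $\mu$ has finite energy, its support has convex hull $[a,b]$, and $V-U_\mu$ is constant on $[a,b]$ and strictly larger outside. Then $\mu$ attains the supremum. Moreover, for each $r>0$ and large $d$, with probability at least $1-e^{-cd}$ a matrix $Z\sim f_V$ is **$r$-typical**: its spectrum lies in $[a-r,b+r]$ and $W_1(L_Z,\mu)\le r$.

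**(F3) Concentration** [AGZ10, §4.4]. A function on $SO(d)$ that is $K$-Lipschitz for the Frobenius metric deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2/K^2}$.

**(F4) Free convolution** [Voi91, CŚ06, BV93, Voi93, Bia97]. If $L_{A_d}\to\mu$ and $L_{B_d}\to\nu$ weakly, then $L_{OA_dO^\top+B_d}\to\mu\boxplus\nu$ weakly in probability. (Unbounded spectra reduce to bounded ones by truncation and interlacing.) The operation $\boxplus$ is weakly continuous. Passing from $\mu$ to $\mu\boxplus\nu$ does not increase the $L^2$ or $L^\infty$ norm of the density. If $\nu$ is a semicircle law, $G_{\mu\boxplus\nu}$ is continuous up to the real line.

**(F5) Sampling** [BST14, §6 of the full version]. Let $\phi$ be convex and Lipschitz on a cube. One can sample from a density within a factor $e^{\pm\xi}$ of the density proportional to $e^{-\phi}$, in time polynomial in the dimension, side length, Lipschitz constant and $1/\xi$. The sampler is a lazy Metropolis walk of polynomial length, so it suffices to evaluate $\phi$ to inverse-polynomial accuracy.

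We need three instances of (F2).

- For $V=t^2/4$ we get the GOE matrix $H$ and the semicircle law $\mathsf s$ on $[-2,2]$.
- For $V=|t|/2$ we get the matrix $N$ of Theorem 1.3 and the law $\mathsf u$. Indeed, $G_{\mathsf u}(z)=\frac1\pi\arcsin(\pi/z)$, so $U_{\mathsf u}'=\frac12\operatorname{sgn}$ on $[-\pi,\pi]$ and $|U_{\mathsf u}'|<\frac12$ outside. Neighboring covariances differ by at most $2/n$ in nuclear norm, so this proves Theorem 1.3(a).
- For the potential of Algorithm 1 we get the Marchenko–Pastur density $\sqrt{(b-t)(t-a)}/(\pi t)$, where $a,b=1+\gamma\mp\sqrt{1+2\gamma}$. Its logarithmic potential has derivative $1-\gamma/t=V'(t)$ on $[a,b]$ and is strictly concave on each side, while $V$ is convex. Since $a<\gamma$, we have $V'(a)<0$, so $V$ is confining. The law has mean $\frac12+\gamma$ and variance $(1+2\gamma)/4$.

Call $V$ *tame* if $V'$ is bounded and uniformly continuous. Write $x_i=\|x_i\|v_i$ with unit vectors $v_i$, and let
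$$\mathcal C=\Big\{\sum_it_iv_iv_i^\top:t_i\ge0\Big\}.$$
Given $\delta>0$ and $\mathbf k\in\mathbb Z_{\ge0}^n$, put $A_{\mathbf k}=\delta\sum_ik_iv_iv_i^\top$.

**Lemma 4.1 (Rounding).** *For tame $V$ and $\gamma>0$ there is $\delta>0$ with the following property. Let $A=\sum_i t_iv_iv_i^\top\in\mathcal C$, and let the $k_i$ be independent Poisson variables with means $t_i/\delta$. Then for every symmetric $Z$,*
$$|\mathbb E\operatorname{Tr}V(Z+A_{\mathbf k})-\operatorname{Tr}V(Z+A)|\le\gamma\operatorname{Tr}A.$$

*Proof.* By mollification, write $V=V_1+V_2$ with $|V_1''|\le K$ and $|V_2'|\le\gamma/4$. Adding $B\succeq0$ to $Z$ changes $\operatorname{Tr}V_2$ by at most $\frac\gamma4\operatorname{Tr}B$. Thus $V_2$ contributes at most $\frac\gamma2\operatorname{Tr}A$.

The gradient of $\operatorname{Tr}V_1$ is $K$-Lipschitz in Frobenius norm. Also $\mathbb EA_{\mathbf k}=A$ and $\mathbb E\|A_{\mathbf k}-A\|_F^2=\delta\operatorname{Tr}A$. By Taylor's formula, $V_1$ contributes at most $\frac{K\delta}2\operatorname{Tr}A$. Take $\delta=\gamma/K$. ∎

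**Lemma 4.2 (Mass of the envelope).** *Let $V$ be tame and confining, and let $\gamma>0$. There is $c>0$ such that, for large $d$ and $n\le e^{cd}$,*
$$\int\sup_{A\in\mathcal C}e^{-\gamma d\operatorname{Tr}A}f_V(Z+A)\,dZ\le1+e^{-cd}.$$

*Proof.* Apply Lemma 4.1 with $\gamma/2$. For every $Z$ and $A$, some $\mathbf k$ satisfies
$$\operatorname{Tr}V(Z+A_{\mathbf k})+\tfrac\gamma2\operatorname{Tr}A_{\mathbf k}\le\operatorname{Tr}V(Z+A)+\gamma\operatorname{Tr}A,$$
because this holds in expectation. So the integrand is at most $\sum_{\mathbf k}e^{-\gamma\delta d\|\mathbf k\|_1/2}f_V(Z+A_{\mathbf k})$. This sum integrates to $(1-e^{-\gamma\delta d/2})^{-n}$. ∎

**Proof of Theorem 1.1.** Let $S$ be $S_w$ with all weights equal to $1$. The density in Algorithm 1 is proportional to
$$P_X(y)=\max_we^{-\gamma\varepsilon_0\sum_i(1-w_i)}f_V(y-S_w).$$

**Accuracy.** The matrix $A=S-S_w$ lies in $\mathcal C$, and $d\operatorname{Tr}A\le\varepsilon_0\sum_i(1-w_i)$. Lemma 4.2 therefore gives $\int P_X\le1+e^{-c_1d}$. Also $P_X(y)\ge f_V(y-S)$.

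By (F2), after decreasing $c_1$, a matrix $Z\sim f_V$ has spectrum in $[0,2+2\gamma]$ with probability at least $1-e^{-c_1d}$. In that case $S+Z$ lies in the cube. So the normalizer is within $e^{-c_1d}$ of $1$, and the law of $Y-S$ is within total variation distance $O(e^{-c_1d})$ of $f_V$. Outside an exponentially unlikely event,
$$\mathrm{err}_p\le(1+2\gamma)(1+\gamma)\le1+4\gamma .$$
The Frobenius claim follows from the mean and variance of the Marchenko–Pastur law.

**Privacy.** Let $X^-$ be $X$ with one point deleted. Then
$$e^{-\gamma\varepsilon_0}P_{X^-}\le P_X\le e^{\varepsilon_0}P_{X^-}.$$
For the first inequality, give that point weight zero. For the second, $V'\le1$ implies $f_V(M)\le e^{d\operatorname{Tr}B}f_V(M+B)$ for $B\succeq0$. Take $B$ to be the weighted contribution of the point.

Neighbors thus satisfy $P_X\le e^{(1+\gamma)\varepsilon_0}P_{X'}$. Choose $c\le c_1/2$. Since $\varepsilon\ge1/n\ge e^{-cd}$, their normalizers have ratio at most $e^{\gamma\varepsilon_0/2}$ for large $d$.

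**Running time.** The function $-\log P_X$ is the minimum over $w$ of a function jointly convex in $(y,w)$. It is therefore convex, and up to an additive constant it can be evaluated by convex programming. It is also $\|V'\|_\infty d^{3/2}$-Lipschitz. Apply (F5) with $\xi=\gamma\varepsilon_0/4$. The total privacy loss is at most $(1+2\gamma)\varepsilon_0=\varepsilon$, and the failure probability grows by at most $e^\xi$. ∎

## 5 Analysis of the optimal mechanism

We now prove Theorem 1.2(a). Put $\Psi_V(Z,A)=\mathbb E\operatorname{Tr}V(OZO^\top+A)$. The first lemma removes the dependence on the directions of the data.

**Lemma 5.1 (Uniform concentration).** *Let $V$ be tame and $\gamma,R>0$. There is $c>0$ such that, for large $d$, $n\le e^{cd}$ and $\|Z\|\le R$, with probability at least $1-e^{-cd}$,*
$$\operatorname{Tr}V(OZO^\top+A)\le\Psi_V(Z,A)+3\gamma\operatorname{Tr}A\qquad\text{for all }A\in\mathcal C.$$

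*Proof.* Write $\tilde Z=OZO^\top$. The gradient of the left side with respect to $O$ has the same Frobenius norm as the commutator
$$M=[\tilde Z,V'(\tilde Z+A)]=-[A,V'(\tilde Z+A)].$$
The first expression bounds $\|M\|$ and the second bounds $\|M\|_*$. Hence
$$\|M\|_F^2\le\|M\|\,\|M\|_*\le4R\|V'\|_\infty^2\operatorname{Tr}A.$$
By (F3), a deviation of $\gamma\operatorname{Tr}A$ has probability at most $2e^{-c_1d\operatorname{Tr}A}$. Take $\delta$ from Lemma 4.1. A union bound over all $A_{\mathbf k}$ with $\mathbf k\ne0$ costs $2((1-e^{-c_1\delta d})^{-n}-1)$. Outside this event, average over the Poisson rounding of $A$ and apply Lemma 4.1 to both sides. ∎

Fix an admissible $\mu$, let $[a,b]$ be the convex hull of its support, and write $U=U_\mu$. Then $\mu$ has a bounded density, and $U'=\operatorname{Re}G_\mu$ is continuous and vanishes at infinity.

For a law $\zeta$ and $s\ge0$, define the law $\zeta_s$ by $G_{\zeta_s}=G_\zeta/(1-sG_\zeta)$. If $\zeta$ is the spectral measure of $M$ at a unit vector $v$, then $\zeta_s$ is that of $M+svv^\top$ at $v$. Set
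$$j(\zeta,s)=\int U'\,d\zeta_s,\qquad J(\theta)=\int_0^\theta j(\mu,s)\,ds.$$

**Lemma 5.2 (Small trace).** *For every $\gamma>0$ there is $r>0$ such that the following holds for large $d$. If $Z$ is $r$-typical and $A\succeq0$ has eigenvalues $\theta_k$ with $\operatorname{Tr}A\le rd$, then*
$$\Big|\Psi_U(Z,A)-\operatorname{Tr}U(Z)-\sum_kJ(\theta_k)\Big|\le\gamma\operatorname{Tr}A.$$

*Proof.* Take $A$ diagonal and let $\tilde Z=OZO^\top$. For $t\in[0,1]$ put $B=t(A-\theta_ke_ke_k^\top)$, and let $\zeta^{k,t}$ be the spectral measure of $\tilde Z+B$ at $e_k$. Differentiating $\operatorname{Tr}U(\tilde Z+tA)$ gives
$$\Psi_U(Z,A)-\operatorname{Tr}U(Z)=\sum_k\theta_k\int_0^1\mathbb E\,j(\zeta^{k,t},t\theta_k)\,dt.$$
Pointwise convergence of Cauchy transforms implies vague convergence. So the bounded function $j$ is jointly continuous for $s\in[0,\infty]$, with $j(\zeta,\infty)=0$. In particular $j(\zeta,s)\to j(\mu,s)$ uniformly in $s$ as $\zeta\to\mu$. It remains to show that $\zeta^{k,t}\to\mu$ in probability as $r\to0$ and $d\to\infty$, uniformly in $Z,A,k,t$.

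Fix $z$ in the upper half-plane. Let $\mathcal R=(z-\tilde Z)^{-1}$ and $\mathcal R'=(z-\tilde Z-B)^{-1}$. Since $\mathcal R'B=\mathcal R'(z-\tilde Z)-\mathrm{Id}$, we have $\|\mathcal R'(\mathrm{Id}+B)\|\le C_z$. The resolvent identity gives
$$|e_k^\top(\mathcal R'-\mathcal R)e_k|=|e_k^\top\mathcal R'B\mathcal Re_k|\le C_z\|(\mathrm{Id}+B)^{-1}B\mathcal Re_k\|.$$
Here $Be_k=0$, and the law of $\mathcal Re_k$ is invariant under rotations fixing $e_k$. The last norm therefore has second moment at most $\operatorname{Tr}B/((d-1)(\operatorname{Im}z)^2)=O_z(r)$. Finally, $e_k^\top\mathcal Re_k$ has mean $G_{L_Z}(z)=G_\mu(z)+O_z(r)$ and variance $O_z(1/d)$. ∎

Let $\mathcal E_\tau$ be the energy with kernel $\ell_\tau(x)=\log|x+i\tau|$ in place of $\log|x|$. We extend both energies to signed measures as quadratic forms. From $\ell_\tau(x)=\log\tau+\int_0^\infty(1-\cos\xi x)e^{-\tau\xi}\,d\xi/\xi$ we get, for laws with finite mean,
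$$\mathcal E_\tau(m-m')=-\frac12\int_0^\infty|\hat m(\xi)-\hat m'(\xi)|^2e^{-\tau\xi}\,\frac{d\xi}\xi\le0.\tag{5.1}$$
For bounded densities this also holds at $\tau=0$.

**Lemma 5.3.** *$J(\theta)\le\theta$ for all $\theta\ge0$.*

*Proof.* Let $m=\mu\boxplus((1-\alpha)\delta_0+\alpha\delta_\theta)$. Apply Lemma 5.2 and (F4) to $\theta$ times a projection of rank $\lfloor\alpha d\rfloor$. This gives $\int U\,d(m-\mu)=\alpha J(\theta)+o(\alpha)$ as $\alpha\to0$. By admissibility,
$$\alpha\theta\ge\mathcal E(m)-\mathcal E(\mu)=\int U\,d(m-\mu)+\mathcal E(m-\mu).$$
Write $\rho$ for densities and $F$ for distribution functions. By (5.1), Cauchy–Schwarz and Plancherel,
$$|\mathcal E(m-\mu)|\le C\|\rho_m-\rho_\mu\|_2\,\|F_m-F_\mu\|_2 .$$
The second norm is $O(\alpha)$, because interlacing gives $|F_m-F_\mu|\le\alpha$ and the supports are bounded. The first is $o(1)$, because $m\to\mu$ weakly and $\|\rho_m\|_2\le\|\rho_\mu\|_2$. Divide by $\alpha$ and let $\alpha\to0$. ∎

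Define
$$V_0(t)=U(t)+\gamma\log\big(1+\operatorname{dist}(t,[a,b])^2\big).$$
This potential is tame and confining, and (F2) applies to it with the law $\mu$. Put $\omega_0=1$ and $\omega_i=e^{-d}$ for $i\ge1$.

**Lemma 5.4 (Finitely many potentials suffice).** *There are tame confining $V_1,\dots,V_\ell$ and $r>0$, depending only on $\mu$ and $\gamma$, such that the following holds for large $d$. For every $r$-typical $Z$ and every $A\succeq0$, some $i\in\{0,\dots,\ell\}$ satisfies*
$$\mathbb E\log\big(\omega_if_{V_i}(OZO^\top+A)\big)\ge\log f_{V_0}(Z)-(1+2\gamma)d\operatorname{Tr}A.\tag{5.2}$$

*Proof.* Let $r_0$ be given by Lemma 5.2. If $\operatorname{Tr}A\le r_0d$, then $i=0$ works by Lemmas 5.2 and 5.3, since $|(V_0-U)'|\le\gamma$.

Next, $-C\le V_0(t)\le C+|t|/2$, so $\Psi_{V_0}(Z,A)-\operatorname{Tr}V_0(Z)\le C'd+\frac12\operatorname{Tr}A$. Thus $i=0$ also works when $\operatorname{Tr}A\ge Kd$, where $K=2C'$.

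For the remaining range, let $\mathcal K$ be the weakly compact set of laws on $[0,\infty)$ with mean at most $K$. Given $\nu\in\mathcal K$, put $m=\mu\boxplus\nu$ and
$$V(t)=(\ell_\tau*m)(t)+\tau\log(1+t^2).$$
This potential is tame and confining, and it grows logarithmically. By (5.1), every compactly supported $m'$ satisfies
$$\mathcal E(m')\le\mathcal E_\tau(m')\le\int\ell_\tau*m\,dm'-\mathcal E_\tau(m).$$
Hence $\Gamma(V)\le-\mathcal E_\tau(m)$, and
$$\Gamma(V)+\int V\,dm\le\mathcal E_\tau(m)+\tau\int\log(1+t^2)\,dm(t).$$
The right side tends to $\mathcal E(m)$ as $\tau\to0$. By (1.2), for small $\tau$ the inequality
$$\Gamma(V)+\int V\,d(\mu\boxplus\nu')<\mathcal E(\mu)+|\nu'|_1+\gamma r_0\tag{5.3}$$
holds at $\nu'=\nu$. Its left side is continuous on $\mathcal K$, because first moments are bounded and $V$ is sublinear. Its right side is lower semicontinuous. So it holds near $\nu$. By compactness, there are $V_1,\dots,V_\ell$ such that each $\nu'\in\mathcal K$ satisfies (5.3) for one of them.

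Suppose the lemma fails for these potentials. Then along a sequence $d\to\infty$ there are $o(1)$-typical $Z_d$ and matrices $A_d$, with $r_0d\le\operatorname{Tr}A_d\le Kd$, that violate (5.2) for all $i$. Pass to a subsequence with $L_{A_d}\to\nu'$, and choose $V_i$ satisfying (5.3). By (F2) and (F4),
$$-d^{-2}\,\mathbb E\log\big(C_d\omega_if_{V_i}(OZ_dO^\top+A_d)\big)\to\Gamma(V_i)+\int V_i\,d(\mu\boxplus\nu'),$$
while $-d^{-2}\log(C_df_{V_0}(Z_d))\to\mathcal E(\mu)$. Since $|\nu'|_1+\gamma r_0\le(1+\gamma)\liminf\operatorname{Tr}A_d/d$, inequality (5.2) holds for large $d$, a contradiction. ∎

The function in Algorithm 2 is $h=\max_{0\le i\le\ell}\omega_if_{V_i}$.

**Proof of Theorem 1.2(a).** Let $P_X$ be the expression in step 2, and write $Z=y-S_{[n]}$. Taking $I=[n]$ for the lower bound and $I'=I$ for the upper bound gives
$$\inf_{A\in\mathcal C}e^{(1+5\gamma)d\operatorname{Tr}A}h(Z+A)\le P_X(y)\le\sup_{A\in\mathcal C}e^{-\gamma d\operatorname{Tr}A}h(Z+A).$$
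By Lemma 4.2, the right side integrates to at most $(1+\ell e^{-d})(1+e^{-c_1d})$. By (F2), Lemma 5.4, and Lemma 5.1 applied to each $V_i$, the left side is at least $f_{V_0}(Z)$ on a set of $f_{V_0}$-probability at least $1-e^{-c_1d}$.

So the normalizer is exponentially close to $1$, and the law of $Z$ is exponentially close to $f_{V_0}$ in total variation. For $r$-typical $Z$, we have $|Z|_p\to|\mu|_p$ as $r\to0$. This is uniform in $p\in[1,\infty]$, since both sides are monotone in $p$ and the limit is continuous. The error bound follows.

For privacy, let $X^-$ omit the last point. Restricting the maximum to $I\not\ni n$ gives $P_X\ge e^{-\gamma\varepsilon_0}P_{X^-}$. Restricting the minimum to $I'\not\ni n$ gives $P_X\le e^{(1+5\gamma)\varepsilon_0}P_{X^-}$. The same holds for any omitted point. As in Section 4, normalization adds at most $\gamma\varepsilon_0$, for a total of $(1+7\gamma)\varepsilon_0=\varepsilon$. ∎

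## 6 The matching lower bound

**Setup.** In the lower bounds we write $S=\frac\varepsilon d\sum_ix_ix_i^\top$ and $Y=\frac{\varepsilon n}d\hat\Sigma$. Symmetrizing $Y$ does not increase its error, so we assume it is symmetric. Then $\mathrm{err}_p=|Y-S|_p$. By repeating scaled eigenvectors, any $B\succeq0$ can be realized as the matrix $S$ of a list $X_B$ of at most $d\operatorname{Tr}B/\varepsilon+d$ points. Datasets are padded with zeros.

For a law $m$ on $[-R,R]$, a *tube* around $m$ is a sequence of sets
$$T(m)=\{Z:\|Z\|\le R,\ W_1(L_Z,m)\le r_d\},\qquad r_d\to0.$$
The next lemma rests on Voiculescu's interpretation of $\mathcal E$ as a logarithmic volume [Voi93].

**Lemma 6.1.** *Let $m$ have a bounded density.*

*(i) $\operatorname{vol}T(m)\le C_d\,e^{d^2\mathcal E(m)+o(d^2)}$.*

*(ii) Let $q$ be an invariant probability density whose logarithm is $O(d)$-Lipschitz in nuclear norm on $\{\|Z\|\le R\}$. Then $q\le C_d^{-1}e^{-d^2\mathcal E(m)+o(d^2)}$ on $T(m)$.*

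*Proof.* We have $\sum_{i<j}\log|\lambda_i-\lambda_j|\le d^2\mathcal E_\tau(L_Z)+O_\tau(d)$. Apply (F1), let $d\to\infty$, and then let $\tau\to0$. This gives (i).

For (ii), draw the $\lambda_i$ independently from $m$. Enlarge $r_d$, keeping $r_d\to0$, so that their empirical law is within $r_d$ of $m$ with probability $1-o(1)$. By Chebyshev's inequality, $d^{-2}\sum_{i<j}\log|\lambda_i-\lambda_j|\to\mathcal E(m)$ in probability. The joint density of the $\lambda_i$ is at most $e^{O(d)}$, so (F1) gives $\operatorname{vol}T(m)\ge C_de^{d^2\mathcal E(m)-o(d^2)}$.

Comparing ordered diagonal matrices shows that $\log q$ varies by $O(r_dd^2)$ on $T(m)$. The claim follows from $\int q=1$. ∎

We also record two reductions. First, suppose $\mu$ has compact support and bounded density. Then it suffices to check (1.2) for finitely supported $\nu$ with rational atoms and weights. These laws are $W_1$-dense, and $\mathcal E$ is weakly continuous on laws with uniformly bounded densities and first moments. Second, if (1.2) holds with right side $\lambda|\nu|_1$, then it holds as stated for the dilation of $\mu$ by $\lambda$.

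**Proof of Theorem 1.2(b).** Suppose that, along a sequence of dimensions, $\mathbb P(|Y-S|_p\le\kappa)\ge\beta>0$ on every dataset. Fix $\eta>0$. We construct an admissible law with $p$-norm at most $(1+\eta)(\kappa+7\eta)$. For small $\eta$ this contradicts $\kappa<\kappa_p$.

**Step 0 (Bounding the spectral error).** We obtain a $(1+\eta)\varepsilon$-DP mechanism whose error $Z'$ satisfies
$$\mathbb P\big(|Z'|_p\le\kappa+\eta,\ \|Z'\|\le R\big)\ge\beta/2\tag{6.1}$$
for a constant $R$. This is immediate if $p=\infty$.

Otherwise, also release $Y_0=S+N/\eta$, whose spectral error is at most $R_0=4/\eta$ with probability $1-o(1)$. Clip the eigenvalues of $Y-Y_0$ to $[-M,M]$ and add $Y_0$ back. Suppose both releases are accurate, and put $E=Y-S$. Then $\|Z'\|\le M+R_0$, and $Z'-E$ has rank $k\le d(\kappa+R_0)/M$. The singular values satisfy
$$s_i(Z')\le s_i(E)+2R_0,\qquad s_{i+k}(Z')\le s_i(E).$$
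Let $l=\lceil d/\sqrt M\rceil$. Use the first bound for $i\le l+k$, and telescope the second for larger $i$. Since $s_l(E)\le\kappa d/l$,
$$\frac1d\sum_i\big(s_i(Z')-s_i(E)\big)_+\le\frac{2R_0(l+k)}d+\frac{k\kappa}l=O(M^{-1/2}).$$
Each summand is at most $2R_0$, so (6.1) holds for large $M$.

**Step 1 (Smoothing).** Rotate the input at random and undo the rotation on the output. Then add $\eta(N+H)$, with fresh independent $N$ and $H$. Call the final error $Z$. Because of $N$, the output has a density whose logarithm is $\frac d{2\eta}$-Lipschitz in nuclear norm. Because of $H$ and (F2), this density is at most $C_d^{-1}e^{Cd^2}$.

**Step 2 (The random dataset).** Enumerate the finitely supported rational laws on $[0,\infty)$ as $\nu_1,\nu_2,\dots$. Choose matrices $B_j$ with eigenvalues in the support of $\nu_j$ and $L_{B_j}\to\nu_j$. For each $j\le k$, include $k$ independently rotated copies of $X_{B_j}$ in the dataset. Since $\varepsilon n/d^2\to\infty$, these fit for some $k=k(d)\to\infty$ with $k\le d$.

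The laws allowed by (6.1) form a $W_1$-compact set. Cover it by at most $\beta d/2$ balls of radius $o(1)$, and choose the ball most likely to contain $L_{Z'}$. Along a subsequence the centers converge to some $\mu'$ with $|\mu'|_p\le\kappa+\eta$.

Let $\mu$ be the free convolution of $\mu'$ with the $\eta$-dilations of $\mathsf u$ and $\mathsf s$. By (F4), $G_\mu$ is continuous up to the real line. The law $\mu$ has compact support, $|\mu|_p\le\kappa+7\eta$, and for a suitable tube
$$\mathbb P(Z\in T(\mu))\ge1/(2d).$$

**Step 3 (One block is nearly free from the error).** Fix $\nu=\nu_j$ and put $m=\mu\boxplus\nu$. Let $A_1,\dots,A_k$ be the rotated copies of $B_j$. Fix $r>0$ and a deterministic $z\in T(\mu)$. As a function of the rotation, $W_1(L_{z+A_i},m)$ is $O(d^{-1/2})$-Lipschitz. Its mean is $o(1)$ uniformly in $z$, by (F4). By (F3), all $k$ of these distances exceed $r$ with probability at most $e^{-ckd^2}$.

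Integrate over $z$, using the density bound from Step 1 and Lemma 6.1(i):
$$\mathbb P\big(Z\in T(\mu),\ W_1(L_{Z+A_i},m)>r\text{ for all }i\big)\le e^{C'd^2-ckd^2}.$$
For each fixed $r$ this is eventually below $1/(4d)$. So there are a tube $T(m)$ and an index $i$ with
$$\mathbb P\big(Z\in T(\mu),\ Z+A_i\in T(m)\big)\ge\frac1{4dk}.\tag{6.2}$$

**Step 4 (Group privacy).** Replace block $i$ by zeros, and let $q$ be the density of the resulting error, averaged over the other blocks. It satisfies the assumptions of Lemma 6.1(ii). An output with error $z$ on the original dataset has error $z+A_i$ on the new one. By group privacy, the density of $Z$ given block $i$ is therefore at most
$$e^{(1+\eta)d^2|\nu|_1+o(d^2)}\,q(z+A_i).$$
Combining this with (6.2) and both parts of Lemma 6.1 yields
$$\frac1{4dk}\le\exp\Big(d^2\big(\mathcal E(\mu)-\mathcal E(m)+(1+\eta)|\nu|_1+o(1)\big)\Big).$$
Thus $\mathcal E(\mu\boxplus\nu_j)-\mathcal E(\mu)\le(1+\eta)|\nu_j|_1$ for every $j$. The dilation of $\mu$ by $1+\eta$ is admissible, as required. ∎

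## 7 Evaluating the constant

This section proves Theorem 1.2(c). Let $\psi(\theta)=\theta^2/4$ for $\theta\le1$, and $\psi(\theta)=\log\theta+1/(4\theta^2)$ for $\theta\ge1$. The ratio $\psi(\theta)/\theta$ is largest at the unique root $\theta=2.381\ldots$ of $\log\theta=1-3/(4\theta^2)$ in $[1,\infty)$, where it equals $\sigma$. By the two reductions in Section 6, the following lemma shows that the $\sigma$-dilation of $\mathsf s$ is admissible.

**Lemma 7.1.** *For finitely supported $\nu$ on $[0,\infty)$, we have $\mathcal E(\mathsf s\boxplus\nu)-\mathcal E(\mathsf s)\le\int\psi\,d\nu$.*

*Proof.* We use Guerra's interpolation, as applied to low-rank matrix estimation in [KXZ16]. Let $A=\sum_k\theta_ko_ko_k^\top$, where the $o_k$ are the columns of $O$, the $\theta_k$ lie in the support of $\nu$, and $L_A\to\nu$. Put $a_k=1-\theta_k^{-2}$ if $\theta_k>1$, and $a_k=0$ otherwise. Let $\phi(t)$ be the mutual information between $O$ and the observations
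$$\sqrt t\,A+H,\qquad\sqrt{(1-t)d\,a_k}\;\theta_ko_k+g_k\quad(k\le d),$$
where the $g_k$ are independent standard Gaussian vectors. The Gaussian capacity bound gives $\phi(0)\le\frac d2\sum_k\log(1+a_k\theta_k^2)$.

Let primes denote a fresh sample from the posterior, and put $b_k=\mathbb E\langle o_k,o_k'\rangle$. Since all $\theta_k\ge0$, we have $\mathbb E\operatorname{Tr}(AA')\ge\sum_k\theta_k^2b_k^2$. In a standard Gaussian channel, the derivative of mutual information in the signal-to-noise ratio is half the minimum mean squared error [GSV05]. Therefore
$$\begin{aligned}\phi'(t)&=\frac d4\Big(\sum_k\theta_k^2-\mathbb E\operatorname{Tr}(AA')\Big)-\frac d2\sum_ka_k\theta_k^2(1-b_k)\\&\le\frac d4\sum_k\theta_k^2\big((1-a_k)^2-(b_k-a_k)^2\big).\end{aligned}$$
Dropping the negative term and integrating gives $\phi(1)\le d\sum_k\psi(\theta_k)$.

Now $\phi(1)$ is the differential entropy of $A+H$ minus that of $H$. By (F2), the latter is $\log C_d+d^2\mathcal E(\mathsf s)+o(d^2)$. The density $q$ of $A+H$ is invariant and satisfies $\nabla\log q(y)=\frac d2(\mathbb E[A\mid y]-y)$, so Lemma 6.1(ii) applies. The matrix $A+H$ lies in a tube around $\mathsf s\boxplus\nu$ with probability $1-o(1)$, and $q\le C_d^{-1}e^{Cd^2}$ everywhere. Its entropy is thus at least $\log C_d+d^2\mathcal E(\mathsf s\boxplus\nu)-o(d^2)$. Subtract and divide by $d^2$. ∎

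**Lemma 7.2.** *Every admissible $\mu$ has standard deviation $v>0.331$.*

*Proof.* Write $G=G_\mu$. The kernel $\operatorname{Re}\frac1{x+i\tau}$ is odd in $x$, so
$$\begin{aligned}\int_0^\theta\!\!\int\operatorname{Re}G(x+i\tau)\,d\mu_s(x)\,ds&=-\int_0^\theta\!\!\int\operatorname{Re}G_{\mu_s}(x+i\tau)\,d\mu(x)\,ds\\&=\int\log|1-\theta G(x+i\tau)|\,d\mu(x).\end{aligned}$$
The left side tends to $J(\theta)$ as $\tau\to0$. On an interval $I$ of length $\tau$, we have $|\operatorname{Im}G(x+i\tau)|\ge\mu(I)/(2\tau)$. Summing over a partition of the support shows that $\int|1-\theta G(x+i\tau)|^{-1}d\mu$ stays bounded. The logarithms are therefore uniformly integrable, and
$$2J(\theta)=\int\log|1-\theta G|^2\,d\mu=D_{\rm KL}(\mu\,\|\,\mu_\theta).$$
The last equality holds because $\mu_\theta$ has density $\rho_\mu/|1-\theta G|^2$ wherever $\rho_\mu>0$.

Expanding $1/G_{\mu_\theta}=1/G-\theta$ at infinity shows that $\mu_\theta$ has variance $v^2$ and that its mean exceeds that of $\mu$ by $\theta$. We finish with the moment argument of [NS20]. The mixture $m_t=(1-t)\mu+t\mu_\theta$ has variance $v^2+t(1-t)\theta^2$. Differentiating $D_{\rm KL}(\mu\|m_t)$ in $t$ and applying Cauchy–Schwarz gives
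$$D_{\rm KL}(\mu\|\mu_\theta)=\int_0^1t\int\frac{(d\mu-d\mu_\theta)^2}{dm_t}\,dt\ge\int_0^1\frac{t\theta^2\,dt}{v^2+t(1-t)\theta^2}.$$
For $\theta=2v\sinh y$, the last integral equals $2y\tanh y$. Lemma 5.3 then gives $v\ge y/(2\cosh y)$. Take $y=1.2$. ∎

## 8 When the $K$-norm constant is optimal

It remains to prove Theorem 1.3(b). Suppose that $\mathbb P(|Y-S|_p\le\kappa)\ge\beta>0$ on every dataset, along a sequence of dimensions. We show that $\kappa\ge u_p$.

Permute the input at random, and add $N/\Lambda$ to the output, where $\Lambda\to\infty$ slowly. Log-densities become $\frac{\Lambda d}2$-Lipschitz in nuclear norm. The error is at most $\kappa+o(1)$ with probability at least $\beta/2$.

**Step 1 (Shifting the error).** We construct two priors on datasets whose error densities $g_0$ and $g$ satisfy
$$g_0(z)\le e^{tkd+o(d^2)}\,g(z+t\Pi-t\Pi'),\tag{8.1}$$
uniformly over $z$, $t\in[0,1]$, and orthogonal projections $\Pi,\Pi'$ of equal rank $k$.

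In case (i), let $R\to\infty$ slowly. Take $S$ uniform on $\{\mathrm{Id}\preceq S\preceq(R-1)\mathrm{Id}\}$ for $g_0$, and on $\{0\preceq S\preceq R\,\mathrm{Id}\}$ for $g$. The volumes have ratio $e^{o(d^2)}$, and $S\mapsto S-t\Pi+t\Pi'$ maps the first set into the second. The two matrices are realized by $X_{S-t\Pi}\cup X_{t\Pi}$ and $X_{S-t\Pi}\cup X_{t\Pi'}$, which differ in at most $tkd/\varepsilon+d$ points. Apply group privacy and integrate over $S$.

In case (ii), choose $\delta\to0$ so slowly that the sphere has a $\delta$-net of size $M\le(3/\delta)^d\le(\varepsilon n)^{1/4}$. Take $\Lambda\le\min(\delta^{-1/2},d^{1/2})$. For $g$, give the net points independent uniform multiplicities in $\{0,\dots,\lfloor n/M\rfloor\}$. For $g_0$, remove $\lceil d^2/\varepsilon\rceil$ values from each end of this range. The numbers of possible datasets have ratio $1+o(1)$.

Round orthonormal bases of the ranges of $\Pi$ and $\Pi'$ to the net. Replace $\lfloor td/\varepsilon\rfloor$ copies of each vector of the first basis by copies of the corresponding vector of the second. This maps the support of the first prior injectively into that of the second, at privacy cost at most $tkd$. It changes $S$ by $t\Pi'-t\Pi$, up to nuclear norm $4\delta d+2$. That discrepancy changes log-densities by $o(d^2)$, so (8.1) follows.

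**Step 2 (A constraint on the spectrum).** Laws with bounded first absolute moment form a weakly compact set. As in Section 6, along a subsequence there are a law $\mu$ with $|\mu|_p\le\kappa$ and sets $T_d$ of matrices such that $\int_{T_d}g_0\ge1/d$ and $L_z\to\mu$ weakly, uniformly over $z\in T_d$. Let $Q$ be the quantile function of $\mu$, and define
$$\mathcal F_Q(s)=\int_s^1\!\!\int_0^s\frac{db\,da}{Q(a)-Q(b)}.$$

Fix $\alpha\in(0,\frac12]$ and $t\in(0,1]$. Let $\Phi$ raise the top $\lfloor\alpha d\rfloor$ eigenvalues by $t$ and lower the bottom $\lfloor\alpha d\rfloor$ by $t$, keeping the eigenvectors. It is injective on matrices with simple spectrum. Write the shifts as $t\chi_i$, with the eigenvalues in increasing order. By (F1), the Jacobian of $\Phi$ is
$$\prod_{i>j}\Big(1+t\,\frac{\chi_i-\chi_j}{\lambda_i-\lambda_j}\Big).$$
Since $\int_{\Phi(T_d)}g\le1$, inequality (8.1) bounds the infimum of this Jacobian over $T_d$ by $e^{t\alpha d^2+o(d^2)}$. Quantile functions converge almost everywhere, so Fatou's lemma gives
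$$\iint_{\chi(a)>\chi(b)}\log\Big(1+t\,\frac{\chi(a)-\chi(b)}{Q(a)-Q(b)}\Big)\,da\,db\le t\alpha,\qquad\chi=\mathbf 1_{(1-\alpha,1)}-\mathbf 1_{(0,\alpha)}.$$
Divide by $t$ and let $t\downarrow0$. By monotone convergence, $\mathcal F_Q(\alpha)+\mathcal F_Q(1-\alpha)\le\alpha$.

Put $\tilde Q(a)=(Q(a)-Q(1-a))/2$. Then $\|\tilde Q\|_p\le\kappa$, and convexity of $1/x$ gives
$$\mathcal F_{\tilde Q}(s)\le\tfrac12\min(s,1-s)\qquad(0<s<1).\tag{8.2}$$

**Step 3 (Comparison with the Ullman law).** The quantile function $Q^*$ of $\mathsf u$ satisfies (8.2) with equality. Indeed, oddness of the kernel $\operatorname{Re}\frac1{x+i\tau}$ gives
$$\mathcal F_{Q^*}(s)=\lim_{\tau\downarrow0}\int_{x>Q^*(s)}\operatorname{Re}G_{\mathsf u}(x+i\tau)\,d\mathsf u(x),$$
and the integrand is bounded by $\frac12$ in absolute value and tends to $\frac12\operatorname{sgn}x$.

Fix $\lambda\in(0,1)$. The function $K(s)=\int_s^1(\lambda Q^*-\tilde Q)$ vanishes at $0$ and $1$. Suppose it has a positive maximum at $s$. Then for all $b<s<a$,
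$$\int_s^a(\lambda Q^*-\tilde Q)\ge0,\qquad\int_b^s(\tilde Q-\lambda Q^*)\ge0.$$
For $\xi>0$, convexity gives $e^{-\xi\tilde Q}\ge e^{-\xi\lambda Q^*}(1+\xi(\lambda Q^*-\tilde Q))$. On $[s,1]$, the decreasing weight $e^{-\xi\lambda Q^*}$ is a positive mixture of indicators of intervals $[s,a]$. Hence $\int_s^1e^{-\xi\tilde Q}\ge\int_s^1e^{-\xi\lambda Q^*}$. In the same way, $\int_0^se^{\xi\tilde Q}\ge\int_0^se^{\xi\lambda Q^*}$.

Multiply these two inequalities and integrate over $\xi>0$. The result is
$$\mathcal F_{\tilde Q}(s)\ge\mathcal F_{\lambda Q^*}(s)=\frac{\min(s,1-s)}{2\lambda},$$
which contradicts (8.2).

Thus $K\le0$, which means that $\tilde Q$ majorizes $\lambda Q^*$. By the Hardy–Littlewood–Pólya inequality, $\lambda u_p\le\|\tilde Q\|_p\le\kappa$. Letting $\lambda\uparrow1$ completes the proof. ∎
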